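\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[lined]{algorithm2e}
\begin{document}

\title{A Counting Proof of the Iterative Rounding Bound for Partial Degree Bounded Edge Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Aurora, Singh and Mehta gave an iterative rounding algorithm for the unweighted Partial Degree Bounded Edge Packing (PDBEP) problem with arbitrary degree bounds. They proved that its approximation factor is $3/(1-\epsilon)^2$, where $0<\epsilon<1$ is a penalty parameter of the linear program. We give a shorter proof, which shows that the same algorithm has factor $3$ for every such $\epsilon$. The original proof bounds the ratio for an auxiliary integer program and then transfers the bound to PDBEP. Ours counts degrees: the total amount by which the output degrees fall short of their bounds is at most the number of output edges.
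\end{abstract}

\section{Introduction}
An instance of the {\em partial degree bounded edge packing problem} (PDBEP) is a graph $G=(V,E)$ with a non-negative integer $c_v$ at each vertex. For $X\subseteq E$, let $d_X(v)$ be the number of edges of $X$ at $v$. The set $X$ is {\em feasible} if each of its edges has an end $v$ with $d_X(v)\leq c_v$. We seek a feasible set of the largest size, and denote that size by $OPT$. Lowering $c_v$ to $d_E(v)$ does not change the feasible sets, so, as in \cite{ASM}, we assume $c_v\leq d_E(v)$ throughout. We write $c(V)=\sum_v c_v$.

The problem comes from Zhang's work on the representation of binary strings \cite{Zhang}. It also models jobs that use two resources each and can run as long as one of the two is not overloaded.

\subsection{Related Work}
Zhang \cite{Zhang} proved NP-hardness for uniform bounds, and obtained factors $2$ and $32/11$ for the uniform bounds $1$ and $2$. Aurora, Singh and Mehta \cite{ASM} treated arbitrary bounds. They showed that the natural linear program has integrality gap $\Omega(|V|)$, and overcame this by applying Jain's iterative rounding \cite{Jain} to a Lagrangian-like relaxation. The resulting factor $3/(1-\epsilon)^2$ is their Theorem~3. Its proof takes six lemmas, and its method is the contribution that they single out. This is the theorem that we reprove.

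Their paper also contains combinatorial algorithms, among them an edge deletion algorithm with the better factor $2$, and results on weighted graphs and on trees. We claim no simplification of those results. The journal version \cite{ASM2} applies the relaxation to uniform hypergraphs, and Aurora, Jena and Raman \cite{AJR} obtained a constant factor for weighted graphs. We know of no analysis of the rounding algorithm other than that of its authors. Our comparisons and statement numbers refer to the arXiv text of \cite{ASM}.

\subsection{Our Contribution}
We prove that the rounding algorithm of \cite{ASM}, unchanged, has factor $3$ for unweighted PDBEP whenever $0<\epsilon<1$. This is the whole range of positive $\epsilon$ in which it has a constant factor (Remark~\ref{rem-range}).

The proof in \cite{ASM} follows the ratio of the fractional to the integral objective value by induction. At each rounding step it builds a fractional solution of the next program, with separate constructions and estimates in two cases (Lemma~9 there). A second argument converts this ratio into one for PDBEP (Lemmas~4 and~5 there).

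We replace both stages by one observation. Whenever discarding an edge leaves one end below its bound, the other end loses its only spare edge, and this can happen to a vertex only once. The proof never estimates the optimum of a linear program, and never compares two programs.

The other ingredients are known, and we include their proofs. Lemmas~\ref{lem-upper} and~\ref{lem-feasible} follow Lemmas~1, 7 and~8 of \cite{ASM}. Comparing the degree sum with $c(V)$ is how that paper analyzes its combinatorial algorithms. Lemma~\ref{lem-corner} takes the place of Lemma~6 there. It is the standard count behind the half-integrality of fractional matchings \cite{Bal}; see also \cite{SV} and \cite[Lemma~3.1]{PG}. The new part is Lemma~\ref{lem-surplus} and the charging argument in Theorem~\ref{thm-main}.

\section{Iterative Rounding for the unweighted case}

We begin with an upper bound on the optimum.

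\begin{lemma}\label{lem-upper}
$OPT\leq c(V)$.
\end{lemma}

\begin{proof}
Assign each edge of a feasible set $X$ to an end $v$ with $d_X(v)\leq c_v$. Each vertex $v$ receives at most $c_v$ edges. $\Box$
\end{proof}

\subsection{The Algorithm}
Fix $0<\epsilon<1$. The algorithm maintains a set $R$ of undecided edges, a set $Y$ of accepted edges, and a set $C$ of vertices that must stay within their bounds. The residual bound of $v$ is $f_v=\max\{0,c_v-d_Y(v)\}$. Write $y(v)$ for the sum of $y_e$ over the edges $e\in R$ at $v$. Each iteration solves the following program.
\begin{align*}
\textrm{LP2: maximize}\quad & 2\sum_{e\in R}y_e-(1+\epsilon)\sum_{v\in V}z_v\\
\textrm{subject to}\quad & y(v)\leq f_v+z_v && \forall v\in V\setminus C\\
& y(v)\leq f_v && \forall v\in C\\
& z_v\geq 0 && \forall v\in V\\
& 0\leq y_e\leq 1 && \forall e\in R
\end{align*}
The zero vector is feasible, the variables are non-negative and the objective is bounded above. Hence LP2 has an optimal corner (extreme point). Algorithm~\ref{alg} is Algorithm~3 of \cite{ASM} with the recursion written as a loop. All its choices are arbitrary.

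\begin{algorithm}
\KwData{A graph $G=(V,E)$, integers $0\leq c_v\leq d_E(v)$, and $0<\epsilon<1$.}
\KwResult{A feasible set of edges.}
$R:=E$; $Y:=\emptyset$; $C:=\emptyset$\;
\While{$R\neq\emptyset$}{
  Find an optimal corner $(y,z)$ of LP2\;
  \eIf{$y_e=0$ for some $e\in R$}
  {{\em Discard} $e$: remove it from $R$\;}
  {Choose $e\in R$ with $y_e\geq 1/2$, and an end $v$ of $e$ with $z_v=0$ and $f_v>0$\;
   {\em Accept} $e$: move it from $R$ to $Y$, and put $v$ in $C$\;}
}
\KwRet{$Y$}\;
\caption{The iterative rounding algorithm of Aurora, Singh and Mehta}
\label{alg}
\end{algorithm}

\subsection{The Analysis}

\begin{lemma}\label{lem-corner}
Let $R\neq\emptyset$, and let $(y,z)$ be a corner of LP2 with $y_e>0$ for all $e\in R$. Then some edge has $y_e\geq 1/2$, and $d_R(v)\leq y(v)+1$ for every vertex $v$.
\end{lemma}

\begin{proof}
Let $F$ be the set of edges with $y_e<1$, let $W$ be the set of their ends, and let $T=\{v\in W\mid y(v)=f_v\}$. At a corner, the variables $y_e$ $(e\in F)$ and $z_v$ $(v\in W)$ must together occur in at least $|F|+|W|$ tight constraints. The only candidates are the degree constraint and the constraint $z_v\geq0$ of each $v\in W$, and both are tight only if $v\in T$. Hence $|F|\leq|T|$.

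Since $f_v$ is an integer, every $v\in T$ has $d_F(v)\geq2$. Therefore
\[
2|T|\leq\sum_{v\in W}d_F(v)=2|F|\leq2|T|.
\]
Equality forces $W=T$ and $d_F(v)=2$ on $W$. The two fractional values at a vertex of $W$ have an integer sum, which must be $1$. All edges outside $F$ have value $1$, so both claims follow. $\Box$
\end{proof}

\begin{lemma}\label{lem-feasible}
Algorithm~\ref{alg} is well defined and returns a feasible set after $|E|$ iterations.
\end{lemma}

\begin{proof}
If no edge has value $0$, Lemma~\ref{lem-corner} supplies an edge $e=(u,v)$ with $y_e\geq1/2$. If $z_u$ and $z_v$ were both positive, lowering $y_e$, $z_u$ and $z_v$ by a small $\beta>0$ would keep the solution feasible and gain $2\epsilon\beta$. So one end, say $v$, has $z_v=0$, and then $f_v\geq y_e>0$. Thus every iteration can be carried out, and it removes one edge from $R$.

From the iteration in which a vertex $v$ enters $C$ onwards, an edge $e$ at $v$ is accepted only when $f_v\geq y_e>0$, that is, when $d_Y(v)<c_v$. So every $v\in C$ finishes with $d_Y(v)\leq c_v$. Every edge of $Y$ has an end in $C$, so $Y$ is feasible. $\Box$
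\end{proof}

To bound the size of the output, define the {\em surplus} of a vertex by
\[
s_v=d_Y(v)+d_R(v)-c_v .
\]
Initially $s_v\geq0$. Accepting an edge changes no surplus, and discarding an edge lowers the surplus of each end by $1$. In particular, surpluses never increase.

\begin{lemma}\label{lem-surplus}
(i) Every $v\in C$ has $s_v\leq1$.

(ii) If $e=(u,v)$ is about to be discarded and $s_u\leq0$, then $v\in C$ and $s_v=1$.
\end{lemma}

\begin{proof}
(i) In the iteration in which $v$ enters $C$, we have $z_v=0$ and $f_v=c_v-d_Y(v)>0$. Lemma~\ref{lem-corner} gives $s_v=d_R(v)-f_v\leq y(v)+1-f_v\leq1$, and $s_v$ does not increase later.

(ii) Raise $y_e$ from $0$ to $1$. This respects the constraint of any end $x$ with $s_x\leq0$, because there $d_R(x)\leq f_x$. In particular it respects the constraint of $u$. If $s_v\leq0$, the new solution is feasible and gains $2$. If $v\notin C$, it is feasible once we add $1$ to $z_v$, and gains $1-\epsilon>0$. Both contradict optimality. So $v\in C$ and $s_v\geq1$, and (i) gives $s_v=1$. $\Box$
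\end{proof}

\begin{theorem}\label{thm-main}
Let $0<\epsilon<1$, and let $G$ be a graph with integer bounds $0\leq c_v\leq d_E(v)$. Then Algorithm~\ref{alg} returns a feasible set $Y$ with $OPT\leq3|Y|$. In particular, it approximates unweighted PDBEP within the factor $3/(1-\epsilon)^2$.
\end{theorem}

\begin{proof}
The output is feasible by Lemma~\ref{lem-feasible}. Whenever discarding an edge $(u,v)$ lowers $s_u$ to a negative value, charge this unit of decrease to $v$. By Lemma~\ref{lem-surplus}(ii), $v$ lies in $C$ and its surplus drops from $1$ to $0$, so $v$ is never charged again. Hence the negative surpluses sum to at least $-|C|$. At termination $R$ is empty, so
\[
2|Y|-c(V)=\sum_{v\in V}s_v\geq-|C| .
\]
Each accepted edge adds at most one vertex to $C$. With Lemma~\ref{lem-upper} we get
$OPT\leq c(V)\leq2|Y|+|C|\leq3|Y|$. $\Box$
\end{proof}

The proof is now complete. We add two remarks on its scope.

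\begin{remark}\label{rem-range}
The abstract of \cite{ASM} allows any positive $\epsilon$, but the proof there also needs $\epsilon<1$, and the restriction is necessary. Take $\epsilon\geq1$ and a star with $k$ edges and all bounds $1$. Giving value $1$ to one edge and $0$ to every other variable is an optimal corner, and it remains one while the other edges are discarded. The algorithm can thus return a single edge, although $OPT=k$.
\end{remark}

\begin{remark}
We bypass, and do not reprove, the intermediate result of \cite{ASM} that the rounding algorithm approximates the integer version of the initial LP2 within $1.5/(1-\epsilon)$. That program maximizes
\[
\phi(X)=2|X|-(1+\epsilon)\sum_v\max\{0,d_X(v)-c_v\}
\]
over $X\subseteq E$. For $0<\epsilon<1$ it admits the better factor $1/(1-\epsilon)$ without any rounding. Indeed, $\phi(X)\leq\sum_v\min\{d_X(v),c_v\}\leq c(V)$ for every $X$. The edge deletion algorithm of \cite{ASM} returns an inclusion-minimal $X$ with $d_X(v)\geq c_v$ for all $v$. By minimality this $X$ is feasible, so $|X|\leq c(V)$ and $\phi(X)=(1+\epsilon)c(V)-2\epsilon|X|\geq(1-\epsilon)c(V)$.
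\end{remark}

\section{Future work}
We have not determined the exact worst-case ratio of Algorithm~\ref{alg} for $0<\epsilon<1$. It lies between $2$ and $3$. For the lower bound, take the complete graph on an even number $n$ of vertices, with all bounds $1$. The objective of LP2 is at most $n$, and a perfect matching attains this value at a corner. So the algorithm may discard all other edges, whereas a spanning star is feasible and has $n-1$ edges.

Since $|C|\leq|V|$, the proof of Theorem~\ref{thm-main} also gives $2|Y|\geq c(V)-|V|$. If the bounds have average $k>1$, the ratio is therefore at most $2k/(k-1)$. An example with ratio well above $2$ would need a small average bound.

\begin{thebibliography}{8}

\bibitem{AJR}
P.~Aurora, M.~Jena and R.~Raman.
Constant factor approximation for the weighted partial degree bounded edge packing problem.
{\em Journal of Combinatorial Optimization}, 36(4):1243--1261, 2018.

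\bibitem{ASM}
P.~Aurora, S.~Singh and S.~K.~Mehta.
Partial degree bounded edge packing problem with arbitrary bounds.
arXiv:1212.3889, 2012. Conference version in {\em FAW-AAIM 2013}.

\bibitem{ASM2}
P.~Aurora, S.~Singh and S.~K.~Mehta.
Partial degree bounded edge packing problem for graphs and $k$-uniform hypergraphs.
{\em Journal of Combinatorial Optimization}, 2016.

\bibitem{Bal}
M.~L.~Balinski.
Integer programming: methods, uses, computation.
{\em Management Science}, 12(3):253--313, 1965.

\bibitem{Jain}
K.~Jain.
A factor 2 approximation algorithm for the generalized Steiner network problem.
{\em Combinatorica}, 21(1):39--60, 2001.

\bibitem{PG}
Y.~Pan and M.~X.~Goemans.
Bicriteria approximation algorithms for demand matching.
arXiv:2608.04223, 2026.

\bibitem{SV}
F.~B.~Shepherd and A.~Vetta.
The demand-matching problem.
{\em Mathematics of Operations Research}, 32(3):563--578, 2007.

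\bibitem{Zhang}
P.~Zhang.
Partial degree bounded edge packing problem.
In {\em FAW-AAIM 2012}. arXiv:1201.3184.

\end{thebibliography}

\end{document}
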